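# An Insertion Process to Grow Sequences While Preserving Their Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion model SCISOR learns to shrink proteins by undoing random insertions. The inserted letters are independent, so the model is trained on unnatural sequences and then applied to natural ones. We ask whether the letters can be chosen so that insertion at uniformly random gaps preserves a given sequence model exactly. We give an explicit rule that does this for every stationary model with weak enough dependence. For Markov chains it works whenever all transition probabilities are within a factor $1\pm(\sqrt5-2)$ of the background frequencies. This constant is optimal: a binary chain that switches letters with probability $p\ge 1/2$ can be preserved if and only if $p\le(\sqrt5-1)/2$. Below the threshold the process forgets its starting sequence at a polynomial rate, so the model is a valid diffusion prior. The rule has unbounded memory, and we show that this is necessary: a process with a bounded context window can only converge to a law whose correlation length is zero or infinite. Both obstructions disappear if the choice of gap may depend on the sequence.

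## 1 Introduction

Baron et al. [1] shorten proteins with a diffusion model, SCISOR, whose forward process inserts independent letters at uniformly random gaps. Its de-noiser therefore trains on sequences that look increasingly random, although in use it receives a real protein. They identify this distribution shift and suggest looking for a more realistic forward process with a tractable limit.

The strongest form of realism would be noise that cannot be seen at all. Fix a model $\mu$ of natural sequences. **Can we insert a letter at a uniformly random gap of a sample from $\mu$ so that the result is again a sample from $\mu$?**

The obvious attempt is to sample the new letter from $\mu$ given its surroundings, as a masked language model would. This fails even for Markov chains. The two letters beside the insertion are now two sites apart, but they keep the correlation they had as neighbours. No choice of the letter between them repairs this. The error has to be cancelled by insertions at other gaps.

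We show how to arrange this cancellation, and where it becomes impossible:

- We give an **explicit insertion rule that preserves $\mu$ exactly**, at every length, under a mixing condition (Thm. 4.1).
- We show that **the constant in this condition is sharp**, with a threshold at the golden ratio (Thm. 4.2).
- We prove that the process **forgets its starting sequence at a polynomial rate**, so $\mu$ can serve as the prior (Thm. 4.4).
- We prove that **no bounded context window suffices** for a mixing hidden Markov model, unless its correlations vanish beyond a finite distance (Thm. 5.1, Cor. 5.2).
- We show that **letting the gap depend on the sequence removes both obstructions** (Thm. 6.1).

## 2 Background

**Sequence models.** Let $\mathcal B$ be a finite alphabet and $\mu$ a stationary law on $\mathcal B^{\mathbb Z}$. We write $\mu(x)$ for the probability of a word $x$, with $\mu(\emptyset)=1$, and $\mu_n$ for the law of $n$ consecutive letters. A star is a letter that is summed out, and $\mu(v\mid u)=\mu(uv)/\mu(u)$. Outside Sec. 5, all words are assumed to have positive probability.

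We measure dependence by the $\psi$-mixing coefficients

$$\psi_k=\sup_{u,v}\left|\frac{\mu(u*^kv)}{\mu(u)\mu(v)}-1\right|,\qquad k\ge0,$$

which are non-increasing in $k$. Call $\mu$ *regular* if $\sum_k\psi_k<\infty$ and there is $\gamma\in(0,1]$ with $\mu(uv)\ge\gamma\,\mu(u)\mu(v)$ for all $u,v$. Markov chains of any order with positive transition probabilities are regular. So are finite hidden Markov models with positive transition matrices.

**Insertion processes.** An insertion process is a Markov chain $(Y_n)$ with $|Y_n|=n$. Let $Q(u,b,v)$ be the probability that, from the word $uv$, it inserts the letter $b$ after $u$. The process *preserves* $\mu$ if it takes $\mu_n$ to $\mu_{n+1}$ for every $n$, that is,

$$\sum_{ubv=y}\mu(uv)\,Q(u,b,v)=\mu(y)\qquad\text{for every nonempty }y.\tag{1}$$

A *rule* is a process that chooses its gap uniformly. Thus $Q(u,b,v)=\kappa(b\mid u,v)/(|uv|+1)$, where $\kappa(\cdot\mid u,v)$ is a probability distribution on letters. SCISOR is the rule $\kappa(b\mid u,v)=\pi(b)$.

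**The loss.** Run any insertion process from a data sequence $Y_L$ to length $N$, and start the reverse process from $\mu_N$. The standard diffusion bound [2] is

$$-\log q_\theta(Y_L)\le \mathrm{KL}\big(p(Y_N\mid Y_L)\,\|\,\mu_N\big)+\sum_{n=L+1}^N\mathbb E\,\mathrm{KL}\big(p(Y_{n-1}\mid Y_n,Y_L)\,\|\,q_\theta(Y_{n-1}\mid Y_n,n-L)\big).\tag{2}$$

SCISOR averages this bound over a random schedule of insertions. The schedule does not depend on the letters, so it can be kept for every process in this paper. Training does not affect the first term, which must therefore be small by design.

## 3 Related work

**Diffusion with changing length.** Baron et al. [1, Thm. 4.1] prove that the first term of Eqn. 2 tends to zero for independent insertions and an i.i.d. prior. The likelihood ratio is then a normalized subsequence count, whose variance was studied by Janson and Szpankowski [3]. That representation is lost when insertions depend on context. Recent insertion-based language models [4, 5] add noise by deleting, so our question does not arise for them.

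**Context-dependent insertion.** Holroyd and Liggett [6] built finitely dependent colourings. Holroyd, Hutchcroft and Levy [7] obtained them by inserting, at a uniform gap, a colour that differs from both neighbours. Levy [8] classified the finitely dependent members of a family of related processes. In contrast, models that duplicate and mutate letters have power-law correlations [9, 10, 11].

These works start from a particular rule and find its law. We start from the law and find the rule. Thm. 5.1 also shows that no local process has a finite, nonzero correlation length. Its proof begins with a recursion across a stretching gap, as in [10]. There the recursion closes on the two-point function, while here it involves windows of every size.

**Proof techniques.** Our rule uses a telescoping correction in the spirit of Gordin's coboundary decomposition [12]. Marcovici and Taati [13] use entropy to show that positive-rate dynamics on a fixed lattice forget rapidly if they preserve a product measure. Thm. 4.4 is a statement of this kind for growing words and dependent measures. It needs a log-Sobolev inequality of a standard type, which we prove under our hypotheses by the method of [14, 15].

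## 4 Insertion noise that preserves a sequence model

In Sec. 4.1 we build the rule and show that its range is sharp. In Sec. 4.2 we bound the first term of the loss. In Sec. 4.3 we write the rule as a short recursion for Markov chains.

### 4.1 Cancelling errors between gaps

Eqn. 1 would hold if we could set $\mu(uv)\kappa(b\mid u,v)=\mu(ubv)$. However, the right side sums over $b$ to $\mu(u*v)$, and we need $\mu(uv)$. We correct it by passing probability between adjacent insertion sites. Writing $u_{\le i}$ for the first $i$ letters of $u$, define

$$J(u,v)=\mu(u)\sum_{i=0}^{|u|-1}\Big[\mu\big(*^{|u|-1-i}v\mid u_{\le i}\big)-\mu\big(*^{|u|-i}v\mid u_{\le i}\big)\Big],$$

$$\kappa(b\mid u,v)=\frac{\mu(ubv)+J(ub,v)-J(u,bv)}{\mu(uv)}.\tag{3}$$

**Theorem 4.1.** (Proof in App. A.1) *Suppose that $\psi_0<1$ and*

$$\tau:=\frac{\psi_0+2\sum_{k\ge1}\psi_k}{1-\psi_0}\le\frac12.$$

*Then Eqn. 3 defines a rule that preserves $\mu$. It satisfies $\mu(uv)\kappa(b\mid u,v)\ge(1-2\tau)\mu(ubv)$.*

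The constant $1/2$ comes from a triangle inequality, yet no other rule can improve it. For a first-order Markov chain with transition matrix $P$ and stationary law $\pi$, let

$$\varepsilon(P)=\max_{a,b}\left|\frac{P(a,b)}{\pi(b)}-1\right|.$$

**Theorem 4.2.** (Proof in App. A.2) *Let $|\mathcal B|\ge2$.*

1. *Every chain with $\varepsilon(P)\le\sqrt5-2$ is preserved by the rule in Eqn. 3.*
2. *For every $\varepsilon\in(\sqrt5-2,1)$, some chain with $\varepsilon(P)=\varepsilon$ is preserved by no rule.*

*Moreover, the symmetric binary chain that switches letters with probability $p\in[1/2,1)$ is preserved by some rule if and only if*

$$p\le\frac{\sqrt5-1}{2}.$$

This binary chain is a noisy version of the alternating toy data in [1]. Just above the threshold, the obstruction we use is a single rare word. For stronger dependence, even the frequencies of short words cannot be matched.

Say that a process *converges locally* to $\mu$ if, for every word $w$, the expected number of contiguous occurrences of $w$ in $Y_n$ is $(\mu(w)+o(1))n$.

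**Proposition 4.3.** (Proof in App. A.3) *If a rule converges locally to the symmetric binary chain with switching probability $p\in(0,1)$, then $1/6\le p\le2/3$.*

### 4.2 Forgetting the starting sequence

Preserving $\mu$ does not by itself make $\mu$ a usable prior. Extending a sequence at its right end preserves $\mu$ and forgets nothing. The next theorem shows that it is enough for every insertion to be possible, in a uniform sense.

**Theorem 4.4.** (Proof in App. A.4) *For every regular $\mu$ there is $c>0$ with the following property. Suppose that an insertion process preserves $\mu$ and that, for some $\delta>0$,*

$$\mu(uv)\,Q(u,b,v)\ge\frac{\delta\,\mu(ubv)}{|uv|+1}\qquad\text{for all }u,b,v.\tag{4}$$

*Let $\nu_n$ be the law of $Y_n$, started from any law $\nu_L$. Then for all $N\ge L$,*

$$\mathrm{KL}(\nu_N\,\|\,\mu_N)\le\left(\frac{L+1}{N+1}\right)^{c\delta}\mathrm{KL}(\nu_L\,\|\,\mu_L).$$

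This applies to Eqn. 3 whenever $\tau<1/2$, with $\gamma=1-\psi_0$ and $\delta=1-2\tau$. For a fixed starting word $x$, the initial divergence is $\log(1/\mu(x))=O(L)$. The first term of Eqn. 2 is therefore $O\big(L\,(L/N)^{c\delta}\big)$, uniformly in $x$. A large constant expansion factor makes it small per data letter, and polynomially many insertions make it small in total.

### 4.3 Implementing the rule for Markov chains

For a first-order chain, scan the word $x$ from left to right, updating a row vector:

$$z_1=0,\qquad z_{l+1}=z_lP+(P-P^2)(x_l,\cdot).$$

Thus $z_l=\sum_{k=1}^{l-1}(P^k-P^{k+1})(x_{l-k},\cdot)$. If $v$ begins with $c$, then $J(x_{\le l},v)=\mu(x_{\le l})\,z_l(c)\,\mu(v)/\pi(c)$. At the gap between $a=x_l$ and $c=x_{l+1}$, Eqn. 3 becomes

$$\kappa(b\mid u,v)=\frac{P(a,b)P(b,c)+P(a,b)\,z_{l+1}(c)-z_l(b)\,P(b,c)}{P(a,c)}.\tag{5}$$

At the right end it is $P(a,b)-z_l(b)$, and at the left end it is $\pi(b)P(b,c)/\pi(c)$. The rule is thus computed by a linear recurrence with $|\mathcal B|$ coordinates. It reads the whole prefix, although the chain remembers only one letter.

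## 5 A bounded context window is not enough

We now show that this long memory is needed, even if substitutions are allowed. A process has *window* $r\ge1$ if it picks a uniform gap and replaces the (up to) $r$ letters on each side by a word one letter longer. The replacement is drawn from a kernel that sees only those letters and the current length. Sampling insertions from a masked language model with bounded context is a special case.

Let $a(m,k)$ be the supremum of $|\mathrm{Cov}_\mu(f,g)|$ over functions with $|f|,|g|\le1$, where $f$ and $g$ depend on intervals of at most $m$ sites with at least $k$ sites between them. Define

$$\rho(\mu)=\inf\{\rho>0:\ \text{there is }K\text{ with }a(m,k)\le K^m\rho^k\text{ for all }m\ge1,\ k\ge0\}.$$

Then $\rho(\mu)\in[0,1]$, and we call $1/\log(1/\rho(\mu))$ the correlation length.

**Theorem 5.1.** (Proof in App. A.5) *If a process with a finite window converges locally to a stationary law $\mu$, then $\rho(\mu)\in\{0,1\}$.*

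A law is *finitely dependent* if its past and future are independent once a fixed number of sites separates them. For a first-order chain, this requires all but one eigenvalue of $P$ to vanish.

**Corollary 5.2.** (Proof in App. A.6) *Let $\mu$ be a stationary hidden Markov model with a finite, irreducible, aperiodic hidden chain. Suppose $\mu$ is not finitely dependent. Then no process with a finite window, from any initial law, satisfies $\mathrm{KL}(\nu_N\|\mu_N)=o(N)$. In particular, none preserves $\mu$.*

The error per letter cannot vanish, but below the threshold it can be exponentially small in the window.

**Proposition 5.3.** (Proof in App. A.7) *Let $\varepsilon=\varepsilon(P)\le\sqrt5-2$. Apply Eqn. 3 with $u$ and $v$ cut to the $r$ letters nearest the gap. The resulting rule satisfies*

$$\mathrm{KL}(\nu_N\|\mu_N)\le \mathrm{KL}(\nu_L\|\mu_L)+3\varepsilon^r(N-L).$$

## 6 Choosing the gap removes both obstructions

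Both negative results come from the uniform choice of gap. For a regular $\mu$ and a word $x=uv$ of length $n$, define

$$\begin{aligned}\mu(x)\,Q(u,b,v)&=\frac{\gamma}{n+1}\,\mu(u)\,\mu(bv)\qquad(v\neq\emptyset),\\ \mu(x)\,Q(x,b,\emptyset)&=\mu(xb)-\frac{\gamma}{n+1}\sum_{uv=x,\ v\ne\emptyset}\mu(u)\,\mu(vb).\end{aligned}\tag{6}$$

**Theorem 6.1.** (Proof in App. A.8) *For every regular $\mu$, Eqn. 6 defines an insertion process that preserves $\mu$ and satisfies Eqn. 4 with $\delta=\gamma/(1+\psi_0)$. It therefore forgets its starting sequence at a polynomial rate.*

For a first-order chain this process uses only neighbouring letters. It proposes a uniform gap. If the gap lies between $a$ and $c$, it accepts with probability $\gamma\pi(c)/P(a,c)$ and inserts $b$ with probability $\pi(b)P(b,c)/\pi(c)$. On rejection it extends the chain at the right end. The cost is that a fraction of about $1-\gamma$ of the insertions land at that end.

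## 7 Conclusion

Insertion at uniform gaps can be made statistically invisible while still erasing the data. The mixing condition we give for this has a sharp constant, and the rule generally needs unbounded context. Three matters remain open.

**Integrating over paths.** SCISOR reduces gradient variance by summing over insertion paths with an alignment algorithm, which is important in its experiments. We have no such closed form. One simulated path gives an unbiased gradient of Eqn. 2, but its variance may be large.

**Other sharp constants.** We have not determined the threshold for binary chains with $p<1/2$, or the best exponent in Thm. 4.4.

**Protein data.** We ran no experiments and have not checked whether chains fitted to proteins make Eqn. 5 nonnegative. Thm. 6.1 applies to any such chain with positive transition probabilities.

## References

1. E. Baron, A. N. Amin, R. Weitzman, D. Marks, A. G. Wilson. A diffusion model to shrink proteins while maintaining their function. arXiv:2511.07390.
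2. J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*, 2015.
3. S. Janson, W. Szpankowski. Hidden words statistics for large patterns. arXiv:2003.09584.
4. F. Ding et al. Beyond masks: efficient, flexible diffusion language models via deletion-insertion processes. arXiv:2603.23507.
5. D. Patel et al. A continuous-time Markov chain framework for insertion language models. arXiv:2606.10199.
6. A. E. Holroyd, T. M. Liggett. Finitely dependent coloring. *Forum Math. Pi* 4, 2016.
7. A. E. Holroyd, T. Hutchcroft, A. Levy. Finitely dependent cycle coloring. arXiv:1707.09374.
8. A. Levy. Finitely dependent insertion processes. arXiv:1510.08995.
9. W. Li. Expansion-modification systems: a model for spatial 1/f spectra. *Phys. Rev. A* 43, 1991.
10. P. W. Messer, P. F. Arndt, M. Lässig. A solvable sequence evolution model and genomic correlations. arXiv:q-bio/0501010. See also arXiv:q-bio/0509027.
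11. R. Salgado-García, E. Ugalde. Exact scaling in the expansion-modification system. arXiv:1202.2549.
12. M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188, 1969.
13. I. Marcovici, S. Taati. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904.
14. F. Cesi. Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. *Probab. Theory Relat. Fields* 120, 2001.
15. P. Dai Pra, A. M. Paganoni, G. Posta. Entropy inequalities for unbounded spin systems. *Ann. Probab.* 30, 2002.

## A Proofs

### A.1 Proof of Theorem 4.1

**Normalization.** Fix $u,v$. For $0\le i\le|u|$ let

$$t_i=\mu\big(*^{|u|-i}v\mid u_{\le i}\big)-\mu\big(*^{|u|+1-i}v\mid u_{\le i}\big).$$

The definition of $J$ gives

$$J(ub,v)=\mu(ub)\sum_{i=0}^{|u|}t_i,\qquad \sum_bJ(u,bv)=\mu(u)\sum_{i=0}^{|u|-1}t_i.$$

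Hence

$$\sum_b\big[J(ub,v)-J(u,bv)\big]=\mu(u)\,t_{|u|}=\mu(uv)-\mu(u*v),$$

so $\sum_b\kappa(b\mid u,v)=1$.

**Positivity.** For any prefix $s$,

$$|\mu(*^kv\mid s)-\mu(*^{k+1}v\mid s)|\le(\psi_k+\psi_{k+1})\,\mu(v).$$

Each $k$ appears at most once in $J(u,v)$. Also $\mu(u)\mu(v)\le\mu(uv)/(1-\psi_0)$. Therefore $|J(u,v)|\le\tau\mu(uv)$ for all $u,v$. Both corrections in Eqn. 3 are then at most $\tau\mu(ubv)$ in absolute value, which gives the stated lower bound.

**Preservation.** For a fixed word $y$ the corrections telescope:

$$\sum_{ubv=y}\mu(uv)\kappa(b\mid u,v)=|y|\,\mu(y)+J(y,\emptyset)-J(\emptyset,y).$$

Every bracket in $J(y,\emptyset)$ is $1-1$, and $J(\emptyset,y)$ is an empty sum. Dividing by $|y|$ gives Eqn. 1. ∎

### A.2 Proof of Theorem 4.2

**Below the threshold.** Let $\Pi$ be the matrix with all rows equal to $\pi$, and let $\varepsilon=\varepsilon(P)$. For $k\ge1$ we have $P^k-\Pi=(P-\Pi)^k$, so

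$$|P^k(a,c)-\pi(c)|\le\varepsilon^k\pi(c).\tag{7}$$

If $u$ ends in $a$ and $v$ begins with $c$, then $\mu(u*^kv)=\mu(u)\mu(v)P^{k+1}(a,c)/\pi(c)$. Thus $\psi_k\le\varepsilon^{k+1}$ and

$$\tau\le\frac{\varepsilon(1+\varepsilon)}{(1-\varepsilon)^2}.$$

The right side is at most $1/2$ exactly when $\varepsilon^2+4\varepsilon\le1$, that is, when $\varepsilon\le\sqrt5-2$. Thm. 4.1 then applies.

**Above the threshold.** Choose a positive $\pi$ and signs $\sigma:\mathcal B\to\{\pm1\}$ so that each sign has mass $1/2$. Set

$$P(a,b)=\pi(b)\big(1-\varepsilon\sigma(a)\sigma(b)\big).$$

The signs form a symmetric binary chain with switching probability $p=(1+\varepsilon)/2$.

Fix an alternating sign pattern of length $n+1\geq 3$. It has probability $p^n/2$. An insertion can produce it at position $j$ only if the previous word had this pattern with position $j$ removed. The shorter pattern has probability $p^{n-2}(1-p)/2$ for each of the $n-1$ interior positions, and $p^{n-1}/2$ for each end.

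The gap is uniform and independent of the word. So any preserving rule forces

$$(n+1)\,p^2\le(n-1)(1-p)+2p.$$

Letting $n\to\infty$ gives $p^2+p\le1$. This says $p\le(\sqrt5-1)/2$, or equivalently $\varepsilon\le\sqrt5-2$.

The binary chain with $p\geq 1/2$ has $\varepsilon(P)=2p-1$, so the two arguments also give the final claim. ∎

### A.3 Proof of Proposition 4.3

Let $F_n$ count the unequal adjacent pairs in $Y_n$. Let $I_n$ count the interior letters that differ from both neighbours, which we call isolated. Local convergence gives $\mathbb EF_n/n\to p$ and $\mathbb EI_n/n\to p^2$.

Let $s_n$ be the probability that the next insertion splits two equal letters with the opposite letter. A split adds $2$ to $F_n$, and other interior insertions add nothing. The ends are chosen with probability $O(1/n)$. Hence the Cesàro means of $s_n$ tend to $p/2$.

A split needs a gap between equal letters, so $s_n\le1-p+o(1)$. Thus $p/2\le1-p$, or $p\le2/3$.

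A split raises $I_n$ by at least one. An insertion can lower $I_n$ only if it is next to an isolated letter, and then by at most one. Therefore

$$\mathbb EI_{n+1}-\mathbb EI_n\ge s_n-\frac{2\,\mathbb EI_n}{n+1}.$$

Taking Cesàro means gives $p^2\ge p/2-2p^2$, or $p\ge1/6$. ∎

### A.4 Proof of Theorem 4.4

Deleting either of two adjacent letters gives two words that differ in at most one position. We use this to compare the entropy lost in one insertion with the Dirichlet form for single-letter substitutions.

Let $g=\nu_n/\mu_n$ and $h=\nu_{n+1}/\mu_{n+1}$. For $y=ubv$ with $b$ at position $j$, put

$$d_j(y)=\frac{\mu(uv)Q(u,b,v)}{\mu(y)},\qquad g_j(y)=g(uv).$$

By Eqns. 1 and 4, $d(y)$ is a probability vector with entries at least $\delta/(n+1)$. Also $h=\sum_jd_jg_j$. If we draw $y\sim\mu_{n+1}$ and delete position $j\sim d(y)$, the result has law $\mu_n$. Hence

$$\Delta_n:=\mathrm{KL}(\nu_n\|\mu_n)-\mathrm{KL}(\nu_{n+1}\|\mu_{n+1})=\mathbb E_{\mu_{n+1}}\sum_jd_j\Big[g_j\log\frac{g_j}{h}-g_j+h\Big],$$

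where words with $h=0$ contribute zero. The inequality $\log t\le t-1$, applied to $t=\sqrt{h/g_j}$, shows that each bracket is at least $(\sqrt{g_j}-\sqrt h)^2$. Moreover,

$$\sum_{j=1}^n(\sqrt{g_j}-\sqrt{g_{j+1}})^2\le4\sum_{j=1}^{n+1}(\sqrt{g_j}-\sqrt h)^2.$$

Writing $f=\sqrt g$, we obtain

$$\Delta_n\ge\frac{\delta}{4(n+1)}\sum_{|u|+|v|=n-1}\ \sum_{a,b}\mu(uabv)\,\big(f(uav)-f(ubv)\big)^2.$$

By regularity,

$$\mu(uabv)\ge\gamma^2\mu(ua)\mu(b)\mu(v)\ge c_0\,\mu(uav),\qquad c_0=\frac{\gamma^2\min_b\mu(b)}{1+\psi_0}.$$

Lem. A.1 below now gives $\Delta_n\ge\frac{c\delta}{n+1}\mathrm{KL}(\nu_n\|\mu_n)$, with $c=c_0/(4A)$. Iterating this bound and using $\sum_{n=L}^{N-1}\frac1{n+1}\ge\log\frac{N+1}{L+1}$ proves the theorem. ∎

### A.5 Proof of Theorem 5.1

We derive a stationarity equation and turn it into a recursive bound on $a(m,k)$. We then show that this bound improves any exponential rate of decay.

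**The stationarity equation.** Let $\xi\sim\mu$, and let $R$ be a kernel from $\mathcal B^{2r}$ to $\mathcal B^{2r+1}$. Form $\xi^j$ by replacing $\xi_j\cdots\xi_{j+2r-1}$ with a word drawn from $R$. The new word occupies the *block* $[j,j+2r]$, and the letters to its right move one site to the right. We claim that some $R$ satisfies

$$\sum_{j\in\mathbb Z}\big[\mathbb EF(\xi^j)-\mathbb EF(\xi)\big]=0\tag{8}$$

for every function $F$ of finitely many sites.

Say $F$ depends on an interval of $m$ sites. By stationarity, only the $m+2r$ blocks meeting that interval contribute to Eqn. 8. Call the left side $\Phi_F(R)$. It is affine in $R$.

Let $S(x)$ be the sum of $F$ over all length-$m$ windows of $x$. Let $R_n$ be the kernel used away from the ends at length $n$. Such a step removes $m+2r-1$ windows and creates $m+2r$. Its expected effect on $S$ is a uniformly bounded function of the $2(m+r)$ letters around the gap, and their law tends to $\mu_{2(m+r)}$. Gaps near the ends contribute $O(1/n)$. Therefore

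$$\mathbb ES(Y_{n+1})-\mathbb ES(Y_n)=\mathbb EF(\xi)+\Phi_F(R_n)+o(1).$$

Since $\mathbb ES(Y_n)/n\to\mathbb EF(\xi)$, any limit point $R$ of the Cesàro means of $R_n$ satisfies Eqn. 8 for all $F$.

**The recursive bound.** Let $f,g$ be centred functions of $m$ consecutive letters, bounded by $1$. Place $f$ on the sites $(-m,0]$, and let $g_k$ be $g$ placed on $(k,k+m]$. Put $C(k)=\mathbb E[fg_k]$. Apply Eqn. 8 to $F=fg_k$ with $k>2r$. No block meets both intervals, and the contributing blocks are of three kinds.

1. There are $k-2r$ blocks between the intervals. Each contributes $C(k-1)-C(k)$.

2. At most $2m$ blocks lie inside one of the intervals. For a block inside the first, $\mathbb EF(\xi^j)=\mathbb E[f^jg_{k-1}]$, where $f^j=\mathbb E[f(\xi^j)\mid\xi]$. The function $f^j$ is bounded by $1$ and depends on sites in $(-m,0]$. The expectation is a covariance because $g$ is centred. The second interval is treated in the same way, using that $f$ is centred. Including the subtracted $C(k)$, each such block contributes at most $2a(m,k-2r)$ in absolute value.

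3. At most $8r$ blocks meet an interval without lying inside it. The same argument applies, but the modified function may depend on $2r$ more sites on each side. Each contributes at most $2a(m+4r,k-2r)$ in absolute value.

It follows that

$$(k-2r)\,|C(k-1)-C(k)|\le4m\,a(m,k-2r)+16r\,a(m+4r,k-2r).$$

Centring arbitrary functions bounded by $1$ costs a factor of $4$. If $\rho(\mu)<1$, then $C(k)\to0$, and summing the differences gives

$$a(m,k+2r)\le\sum_{i>k}\frac{16m\,a(m,i)+64r\,a(m+4r,i)}{i}\qquad(k\ge0).\tag{9}$$

**Improving the rate.** Suppose that $a(m,k)\le K^m\rho^k$ for all $m,k$, with $K\ge1$ and $0<\rho<1$. Define

$$B(m,k)=\sup_{m'\le m,\ k'\ge k}\frac{a(m',k')}{K^{m'}\rho^{k'}}\le1.$$

For $k\ge1$, Eqn. 9 implies

$$B(m,k+2r)\le\frac{16m+64rK^{4r}}{k\,\rho^{2r}(1-\rho)}\,B(m+4r,k).\tag{10}$$

Choose an integer $H\ge288r/(\rho^{2r}(1-\rho))$ and put $D=H+2r$. These numbers do not depend on $K$.

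For an integer $t\ge K^{4r}$, apply Eqn. 10 a total of $t$ times, starting from $B(t,Dt)$. In every application $m\le5rt$ and $k\ge Ht$. The numerator is then at most $144rt$, so the factor is at most $1/2$. Hence

$$B(t,Dt)\le2^{-t}.$$

Given $m$ and $k$, put $t=\lfloor k/D\rfloor$. If $t\ge\max(m,K^{4r})$, we have shown that $a(m,k)\le2^{-t}K^m\rho^k$. Otherwise $1\le2^{m+K^{4r}-t}$, and we use the original bound. In both cases,

$$a(m,k)\le2^{m+K^{4r}+1}K^m\big(\rho\,2^{-1/D}\big)^k.$$

The prefactor is at most $(K')^m$ for some $K'$. So $\rho(\mu)\le\rho\,2^{-1/D}$.

If $0<\rho(\mu)<1$, a single $D$ works for all $\rho$ slightly above $\rho(\mu)$. Letting $\rho\downarrow\rho(\mu)$ gives $\rho(\mu)\le\rho(\mu)2^{-1/D}$, a contradiction. ∎

### A.6 Proof of Corollary 5.2

Suppose $\mathrm{KL}(\nu_N\|\mu_N)=o(N)$. Let $E$ be the event that the frequency of a given word $w$ differs from $\mu(w)$ by more than a given constant. By large deviations for finite Markov chains, $\mu_N(E)$ is exponentially small. The entropy inequality

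$$\nu_N(E)\le\frac{\mathrm{KL}(\nu_N\|\mu_N)+\log2}{\log(1/\mu_N(E))}$$

then gives $\nu_N(E)\to0$. So the process converges locally to $\mu$.

The hidden chain mixes geometrically, so $\rho(\mu)<1$. By Thm. 5.1, $\rho(\mu)=0$.

Let $T$ be the $d\times d$ hidden transition matrix and $\Pi=\lim T^k$. For nonempty words $u,v$ there are vectors $\alpha_u,\beta_v$ such that

$$\mu(u*^kv)-\mu(u)\mu(v)=\alpha_u^{\top}(T-\Pi)^{k+1}\beta_v.$$

For $k\ge d$, the Jordan form writes this as a finite sum of terms $p_\lambda(k)\lambda^k$, with $p_\lambda$ polynomial and $\lambda\ne0$. Such a sum decays faster than every exponential only if it is identically zero. Thus $\mu$ is finitely dependent, contrary to assumption. ∎

### A.7 Proof of Proposition 5.3

The truncated rule $Q'$ is a valid rule because it evaluates $\kappa$ on shorter words. By Sec. 4.3, truncation removes the terms with $k\ge r$ from $z_l$ and those with $k\ge r+1$ from $z_{l+1}$. Using Eqn. 7 and $P(a,b)\ge(1-\varepsilon)\pi(b)$, the quantity $\mu(uv)\kappa(b\mid u,v)$ changes by at most

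$$(\varepsilon^r+\varepsilon^{r+1})\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\mu(ubv)\le3\varepsilon^r\mu(ubv).$$

Hence $\mu_nQ'\le(1+3\varepsilon^r)\mu_{n+1}$ pointwise. By data processing,

$$\mathrm{KL}(\nu_nQ'\|\mu_{n+1})\le\mathrm{KL}(\nu_nQ'\|\mu_nQ')+3\varepsilon^r\le\mathrm{KL}(\nu_n\|\mu_n)+3\varepsilon^r.$$

Summing over $n$ finishes the proof. ∎

### A.8 Proof of Theorem 6.1

**Normalization.** Stationarity gives $\sum_b\mu(bv)=\sum_b\mu(vb)=\mu(v)$. When we sum Eqn. 6 over all gaps of $x$ and all letters $b$, the terms containing $\gamma$ therefore cancel. What remains is $\mu(x)$.

**Positivity.** The sum in the second line of Eqn. 6 has $n$ terms, each with $\gamma\mu(u)\mu(vb)\le\mu(xb)$. So that line is at least $\mu(xb)/(n+1)$. In the first line, $\mu(u)\mu(bv)\ge\mu(ubv)/(1+\psi_0)$. This proves Eqn. 4 with $\delta=\gamma/(1+\psi_0)$.

**Preservation.** For $|y|=n+1$, the first line of Eqn. 6 contributes

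$$\frac{\gamma}{n+1}\sum_{uw=y,\ |w|\ge2}\mu(u)\mu(w)$$

to the left side of Eqn. 1. The second line contributes $\mu(y)$ minus the same quantity. So Eqn. 1 holds, and Thm. 4.4 gives the forgetting. ∎

### A.9 A log-Sobolev lemma

Write $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Let $x^{i\to b}$ be $x$ with its $i$th letter replaced by $b$, and put $D_if(x)=\sum_b\big(f(x)-f(x^{i\to b})\big)^2$.

**Lemma A.1.** *If $\mu$ is regular, there is $A<\infty$ such that for all $n$ and all $f:\mathcal B^n\to[0,\infty)$,*

$$\mathrm{Ent}_{\mu_n}(f^2)\le A\sum_{i=1}^n\mathbb E_{\mu_n}D_if.$$

*Proof.* We use the two-block method of [14, 15]. For an interval $I\subseteq[1,n]$, let $\mu_I$ be $\mu_n$ conditioned on the words $u$ to the left of $I$ and $v$ to its right. Let $A(m)$ be the least constant for which

$$\mathrm{Ent}_{\mu_I}(f^2)\le A(m)\sum_{i\in I}\mathbb E_{\mu_I}D_if$$

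holds for all $n,u,v,f$ and all $|I|\le m$.

**Each $A(m)$ is finite.** Regularity gives $\mu_I(w)\ge\gamma^2\mu(w)/(1+\psi_0)$, uniformly in $n,u,v$. So, for a constant $C_m$,

$$\mathrm{Ent}(f^2)\le\frac{\mathrm{Var}(f^2)}{\mathbb Ef^2}\le C_m(\max f-\min f)^2.$$

Any two words on $I$ are joined by at most $m$ substitutions. With the same lower bound on $\mu_I$, this bounds the right side by a constant times $\sum_{i\in I}\mathbb E D_if$.

**Two blocks.** Split $I$ into consecutive intervals $U,W,V$, with $|W|=s$ and $\psi_s\le1/20$. Under $\mu_I$, the joint law of the words $x_U,x_V$ is proportional to $\mu(ux_U)\mu(x_Vv)$ times a factor in $[1-\psi_s,1+\psi_s]$. Its density with respect to the product of its marginals therefore differs from $1$ by at most

$$\left(\frac{1+\psi_s}{1-\psi_s}\right)^2-1\le5\psi_s.$$

Let $g>0$ have mean one, and put $g_U=\mathbb E[g\mid x_U]$ and $g_V=\mathbb E[g\mid x_V]$. The density bound and Pinsker's inequality give

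$$\log\mathbb E[g_Ug_V]\le\mathbb E[(g_U-1)(g_V-1)]\le5\psi_s\|g-1\|_1^2\le10\psi_s\,\mathrm{Ent}(g).$$

The variational formula for entropy gives $\mathbb E[g\log(g_Ug_V)]\le\mathrm{Ent}(g)+\log\mathbb E[g_Ug_V]$. Also $\mathbb E\,\mathrm{Ent}(g\mid x_U)=\mathrm{Ent}(g)-\mathbb E[g\log g_U]$, and likewise for $V$. Combining these,

$$(1-10\psi_s)\,\mathrm{Ent}(g)\le\mathbb E\,\mathrm{Ent}(g\mid x_U)+\mathbb E\,\mathrm{Ent}(g\mid x_V).\tag{11}$$

By scaling and continuity, this holds for all $g\ge0$.

**Recursion.** Let $m$ be large, $3m/4<|I|\le m$, and $s=\lfloor\sqrt m/2\rfloor$. The middle half of $I$ contains $s$ disjoint intervals $W$ of length $s$. For each, both $W\cup V$ and $U\cup W$ have length at most $3m/4$. With $g=f^2$, the right side of Eqn. 11 is then at most

$$A(3m/4)\Big(\sum_{i\in I}\mathbb ED_if+\sum_{i\in W}\mathbb ED_if\Big).$$

Averaging over the $s$ choices of $W$ gives

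$$A(m)\le\frac{1+1/s}{1-10\psi_s}\,A(3m/4).$$

Along $m=(4/3)^l$, the values of $s$ grow geometrically. So the sums of $1/s$ and of $\psi_s$ along this sequence converge, and $\sup_mA(m)<\infty$. Taking $I=[1,n]$ proves the lemma. ∎
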